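\documentclass[10pt,conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\ub}{\mathbf{u}}
\DeclareMathOperator{\enc}{enc}
\DeclareMathOperator{\dec}{dec}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{A Short Achievability Proof for the State-Dependent Relay Channel with Private Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the compress-and-forward rate region of Akhbari, Mirmohseni and Aref for the State-Dependent Relay Channel with Private Messages (SD-RCPM) with partial non-causal Channel State Information (CSI). As in their proof, the alphabets are finite, the states are i.i.d., and the relay may use its own message when decoding. We arrange the auxiliary symbols into time-shifted words so that one encoding rule, one decoding rule and one error estimate serve all three messages. The estimate is the finite form of the Poisson matching lemma, which is proved here in a few lines. Typical sets, bins, superposition, mutual covering and auxiliary rates are not needed. The same code yields the region for causal CSI. A binary example shows that the assumption on the relay's decoder cannot be removed.
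\end{abstract}

\section{Introduction}
In the relay channel \cite{CE}, an intermediate node assists the transmission from a source to a destination. Tannious and Nosratinia \cite{TN} let this node also receive a private message from the source and send one to the destination. Akhbari, Mirmohseni and Aref \cite{AMA} added a random state, partially known to the source and the relay, and called the model the State-Dependent Relay Channel with Private Messages (SD-RCPM). Their main result \cite[Theorem 1]{AMA} is an achievable rate region for non-causal Channel State Information (CSI).

The proof outlined in \cite{AMA} combines Gel'fand-Pinsker (GP) coding \cite{GP}, Marton coding \cite{Marton} and Compress-and-Forward (CF) relaying \cite{CE}. It uses five families of codewords, the mutual covering lemma, a random partition and list decoding. Six auxiliary rates are then eliminated from eleven inequalities.

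General tools for such problems have appeared since. The theorem of Lee and Chung \cite{LC} covers relay networks by unfolding them in time. It rests on an analysis of simultaneous covering and non-unique decoding, and it leaves auxiliary rates to be eliminated. The Poisson matching lemma of Li and Anantharam \cite{LA} gives a very short proof of GP achievability. In that work, compression with side information has its own construction, and Marton coding retains a sub-codebook. Liu and Li \cite{LL} extend the method to acyclic networks through a refinement of the lemma that permits non-unique decoding.

Here, we show that the whole region of \cite{AMA} requires only the point-to-point GP step of \cite{LA}. Two changes to the code make this possible. First, the relay treats its description of one block and its two auxiliary sequences for the next block as a \emph{single} word, which carries only its private message. There is then no compression index to bin or to forward. Second, the two streams of words at the source are offset by a fraction of a block and chosen alternately, so that two words never have to be chosen jointly. The proof consists of a table of entropy differences, a schedule, and one error bound.

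The ingredients have precedents. Lemma~\ref{lem} below is from \cite{LA}, and our comparison of the code with an ideal system is in the manner of \cite{LL}. The offset at the source is the time-shifted alternating GP encoding of Runge and Kramer \cite{RK}; see also the sliding-window scheme of Ganguly and Wang \cite{GW}. Wang and Naghshvar \cite{WN} merged a description with a GP auxiliary for a relay with unlimited look-ahead, using hybrid coding \cite{MLK}. CF without binning, decoded over two blocks, is studied in \cite{ZV}. Our contribution is the arrangement that reduces the theorem of \cite{AMA} to a single estimate. No result of these papers is assumed.

Section~\ref{sec:def} gives the model and the lemma. Sections~\ref{sec:nc} and~\ref{sec:c} treat non-causal and causal CSI, and Section~\ref{sec:ex} contains an example concerning the relay's decoder.

\section{Preliminaries and Definitions}\label{sec:def}
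All alphabets are finite and logarithms are to base 2. We write $[a:b]=\{a,\ldots,b\}$, $X^N=(X_1,\ldots,X_N)$, and $X(\Ic)$ for the part of a sequence on a set $\Ic$ of times. A conditional probability mass function (p.m.f.) is fixed arbitrarily where the condition has probability zero.

An SD-RCPM is a memoryless channel $p(y_2,y_3|x_1,x_2,s)$ with states $(S,S_1,S_2)$ drawn i.i.d.\ from $p(s,s_1,s_2)$. In a code of length $N$, the messages $W_{12},W_{13},W_{23}$ are uniform on sets of sizes $\lceil 2^{NR_{12}}\rceil,\lceil 2^{NR_{13}}\rceil,\lceil 2^{NR_{23}}\rceil$, and are independent of each other and of the states. With non-causal CSI, the source input $X_{1,j}$ is a function of $(W_{12},W_{13},S_1^N)$, and the relay input $X_{2,j}$ is a function of $(W_{23},Y_2^{j-1},S_2^N)$. With causal CSI, $S_1^N$ and $S_2^N$ are replaced in these functions by $S_1^j$ and $S_2^j$. The relay estimates $W_{12}$ from $(Y_2^N,S_2^N,W_{23})$, and the destination estimates $(W_{13},W_{23})$ from $Y_3^N$. A rate tuple is achievable if the average probability of error can be made to vanish as $N\to\infty$.

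The formal definition of the relay's decoder in \cite{AMA} omits $W_{23}$, although the first decoding step of the proof there uses it. We follow that proof. Section~\ref{sec:ex} shows that the theorem would be false otherwise.

A \emph{table} for a finite set $\Uc$ and $L$ messages is a family of independent exponential random variables $Z(u,w)$ of mean one, indexed by $\Uc\times[1:L]$. For p.m.f.s $\mu$ and $\nu$ on $\Uc$, let
\begin{align*}
\enc(\mu,w)&=\argmin_{u}\ Z(u,w)/\mu(u),\\
\dec(\nu)&=\argmin_{(u,w)}\ Z(u,w)/\nu(u).
\end{align*}
Division by zero gives $\infty$. Ties for the minimum have probability zero and are broken in a fixed order.

\begin{lemma}[finite form of {\cite[Lemma 1]{LA}}]\label{lem}
For fixed $\mu$, $\nu$ and $w$, the variable $\enc(\mu,w)$ has p.m.f.\ $\mu$, and if $\mu(u)>0$,
\[
\Pr\{\dec(\nu)\neq(u,w)\mid \enc(\mu,w)=u\}\le L\,\frac{\mu(u)}{\nu(u)}.
\]
\end{lemma}

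\begin{IEEEproof}
Let $\mu(u)>0$. Given $Z(u,w)=t$, the event $F=\{\enc(\mu,w)=u\}$ says that $Z(u',w)>t\mu(u')/\mu(u)$ for all $u'\ne u$. Hence the density of $Z(u,w)$ on $F$ is
\[
e^{-t}\prod_{u'\neq u}e^{-t\mu(u')/\mu(u)}=e^{-t/\mu(u)}.
\]
Thus $\Pr(F)=\mu(u)$ and $\mathbb{E}[Z(u,w)|F]=\mu(u)$.

Given $F$ and $t$, every other entry is an exponential variable conditioned to exceed some nonnegative constant. By memorylessness, it is at most $x$ with probability at most $1-e^{-x}\le x$. We may assume $\nu(u)>0$. A decoding error requires $Z(u',w')\le t\nu(u')/\nu(u)$ for some $(u',w')\ne(u,w)$, which by the union bound has probability at most $Lt/\nu(u)$. Averaging over $t$ gives the result.
\end{IEEEproof}

\section{SD-RCPM with Non-Causal CSI}\label{sec:nc}
In this section, we state and prove the main theorem of \cite{AMA}.

\begin{theorem}[{\cite[Theorem 1]{AMA}}]\label{th:nc}
Consider the SD-RCPM of Section~\ref{sec:def} with non-causal CSI, and any joint p.m.f.
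\begin{align}
&p(s,s_1,s_2)\,p(t_1,t_2|s_1)\,p(x_1|t_1,t_2,s_1)\nonumber\\
&\quad\times p(k_2|s_2)\,p(q_2|k_2,s_2)\,p(x_2|q_2,k_2,s_2)\nonumber\\
&\quad\times p(y_2,y_3|x_1,x_2,s)\,p(\hat y_2|y_2,q_2,k_2,s_2,t_2).\label{eq:pmf}
\end{align}
A nonnegative tuple $(R_{12},R_{23},R_{13})$ is achievable if
\begin{align}
&R_{13}<I(T_1;\hat Y_2,Y_3|K_2,Q_2)-I(T_1;S_1),\label{eq:13}\\
&R_{12}<I(T_2;Y_2,S_2|K_2,Q_2)-I(T_2;S_1),\label{eq:12}\\
&R_{13}+R_{12}<I(T_1;\hat Y_2,Y_3|K_2,Q_2)-I(T_1;S_1)\nonumber\\
&\qquad\qquad\qquad+I(T_2;Y_2,S_2|K_2,Q_2)-I(T_2;S_1)\nonumber\\
&\qquad\qquad\qquad-I(T_1;T_2|S_1),\label{eq:sum}\\
&R_{23}<I(K_2;Y_3)-I(K_2;S_2),\label{eq:23}
\end{align}
provided that
\begin{multline}
I(\hat Y_2;Y_2,S_2,T_2|K_2,Q_2,Y_3)\\
\le I(Q_2;Y_3|K_2)-I(Q_2;S_2|K_2).\label{eq:cf}
\end{multline}
\end{theorem}

\begin{remark}
Suppose that a sender draws a letter $U$ given $A$, and that a receiver knows $C$. We call $H(U|A)-H(U|C)$ the \emph{gain} of the letter. The proof shows that a word can carry any rate below its total gain, even if some of its letters have negative gain. The task is therefore to group the letters into words of sufficient gain, in an order that respects causality at the relay.
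\end{remark}

\textit{Proof of Theorem~\ref{th:nc}:}
Put $V=(K_2,Q_2)$ and $c=I(T_1;T_2|S_1)$. We use the following six kinds of letters. The last column defines $g_1,\ldots,g_4$ under \eqref{eq:pmf}.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l|l}
letter $U$ & sender's $A$ & receiver's $C$ & gain\\ \hline
$T_1$ before $T_2$ & $S_1$ & $V,\hat Y_2,Y_3$ & $g_1$\\
$T_1$ after $T_2$ & $S_1,T_2$ & $V,\hat Y_2,Y_3$ & $g_1-c$\\
$T_2$ before $T_1$ & $S_1$ & $V,Y_2,S_2$ & $g_2$\\
$T_2$ after $T_1$ & $S_1,T_1$ & $V,Y_2,S_2$ & $g_2-c$\\
$V$ & $S_2$ & $Y_3$ & $g_3$\\
$\hat Y_2$ & $V,Y_2,S_2,T_2$ & $V,Y_3$ & $g_4$
\end{tabular}
\end{center}
By the chain rule, the right sides of \eqref{eq:13} and \eqref{eq:12} are $g_1-I(T_1;V)$ and $g_2-I(T_2;V)$, and those of \eqref{eq:23} and \eqref{eq:cf} add up to $g_3$. Since $\hat Y_2$ is independent of $Y_3$ given $(V,Y_2,S_2,T_2)$, the left side of \eqref{eq:cf} is $-g_4$; in particular, $g_4\le0$. So the hypotheses imply
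\begin{equation}\label{eq:g}
\begin{gathered}
R_{13}<g_1,\qquad R_{12}<g_2,\qquad R_{23}<g_3+g_4,\\
R_{13}+R_{12}<g_1+g_2-c.
\end{gathered}
\end{equation}
Fix $B\ge3$ so large that the rates $r_{kl}=\frac{B+1}{B-2}R_{kl}$ also satisfy \eqref{eq:g}. Let
\[
\lambda=\frac{g_2-r_{12}}{(g_1-r_{13})+(g_2-r_{12})}\in(0,1).
\]
The denominator exceeds $c$, and therefore
\begin{equation}\label{eq:r}
\begin{gathered}
r_{12}<g_2-\lambda c,\qquad r_{13}<g_1-(1-\lambda)c,\\
r_{23}<g_3+g_4.
\end{gathered}
\end{equation}

\textit{Random Coding:}
Let $n=\lfloor N/B\rfloor$ and $m=\lfloor\lambda n\rfloor$. Only the times $[1:Bn]$ are used. For $0\le i\le B$, define the blocks and the shifted blocks
\begin{align*}
\Ic_i&=[(i-1)n+1:in]\cap[1:Bn],\\
\Jc_i&=[(i-1)n+m+1:in+m]\cap[1:Bn],
\end{align*}
so that $\Ic_0$ is empty. For large $N$ we have $(B-2)nr_{kl}\ge NR_{kl}$. Hence $W_{kl}$ can be written as $B-2$ pieces $w_{kl,i}\in[1:\lceil2^{nr_{kl}}\rceil]$, $1\le i\le B-2$. Set $w_{kl,i}=1$ for all other $i$. The \emph{words} are
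\begin{itemize}
\item $T_1(\Jc_i)$, carrying $w_{13,i}$, for $0\le i\le B$;
\item $T_2(\Ic_i)$, carrying $w_{12,i}$, for $1\le i\le B$;
\item $G_i=(\hat Y_2(\Ic_{i-1}),V(\Ic_i))$, carrying $w_{23,i}$, for $1\le i\le B$.
\end{itemize}
Each word has its own independent table, known to all nodes, in which $\Uc$ is the set of values of the word and $L=\lceil2^{nr_{kl}}\rceil$. A word $\Ub=(U_\ell)$ carrying $w$ is always \emph{chosen} as $\enc(\mu,w)$, and is \emph{decoded}, together with $w$, as $\dec(\nu)$, where
\begin{equation}\label{eq:munu}
\mu(\ub)=\prod_\ell p(u_\ell|A_\ell),\qquad \nu(\ub)=\prod_\ell p(u_\ell|C_\ell).
\end{equation}
Here $A_\ell$ and $C_\ell$ are the variables listed above, taken at the time of the letter $U_\ell$, and the conditional p.m.f.s are those of \eqref{eq:pmf}. A node uses its decoded value for any variable chosen by another node.

\textit{Encoding:}

1) Before transmission, the source chooses its words in the order
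\[
T_1(\Jc_0),\,T_2(\Ic_1),\,T_1(\Jc_1),\,\ldots,\,T_2(\Ic_B),\,T_1(\Jc_B).
\]
Thus $T_2$ is chosen after $T_1$ at the first $m$ times of every block $\Ic_i$, and before $T_1$ at the other $n-m$ times. The source draws its inputs letter by letter from $p(x_1|t_1,t_2,s_1)$.

2) At the beginning of block $i$, the relay has observed $Y_2(\Ic_{i-1})$, chosen $V(\Ic_{i-1})$ and decoded $T_2(\Ic_{i-1})$. It chooses $G_i$, and draws its inputs on $\Ic_i$ letter by letter from $p(x_2|v,s_2)$.

\textit{Decoding:}

1) At the end of block $i$, the relay decodes $T_2(\Ic_i)$.

2) After block $B$, the destination decodes $G_1,\ldots,G_B$ in this order, taking $V(\Ic_{i-1})$ from $G_{i-1}$ when it decodes $G_i$. It then has values of $V$ and $\hat Y_2$ on $[1:(B-1)n]$, and decodes $T_1(\Jc_i)$ for $1\le i\le B-2$.

\textit{Analysis of the Probability of Error:}
Fix the messages. Realize the draws of the inputs and the channel transitions by independent uniform variables. With the same states, tables and uniform variables, run an \emph{ideal system}, in which \eqref{eq:munu} is always computed from the true words instead of the decoded ones. If no decoding fails in the ideal system, then by induction over the steps the two systems coincide, and all messages are recovered. There are fewer than $3B$ decodings and $B$ is fixed. So it suffices to show that each one fails with vanishing probability in the ideal system.

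In that system, decoder outputs affect nothing, and each table enters the signals only through the choice of its own word. By Lemma~\ref{lem}, this word has the product p.m.f.\ $\mu$, given all signals generated before it. Thus every letter is drawn from its factor in \eqref{eq:pmf}, with $p(t_1,t_2|s_1)$ expanded by the chain rule in one order or the other. Multiplying these factors shows that \emph{the signals are exactly i.i.d.\ over time with p.m.f.\ \eqref{eq:pmf}}, except that $\hat Y_2$ is absent from the last block.

Now consider a decoded word $\Ub$, and condition on the states, the uniform variables and all other tables. Then $\mu$ is fixed, and $\nu$ depends on the remaining table only through $\Ub$; write $\nu=\nu_{\Ub}$. For each $\ub$, apply Lemma~\ref{lem} to the fixed pair $\mu,\nu_{\ub}$ on the event $\{\Ub=\ub\}$. Averaging gives
\begin{equation}\label{eq:err}
\Pr\{\text{decoding fails}\}\le\mathbb{E}\min\Big\{1,\;L\,\frac{\mu(\Ub)}{\nu(\Ub)}\Big\}.
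\end{equation}
The letters of a word lie at distinct times. Hence
\[
\log\frac{\nu(\Ub)}{\mu(\Ub)}=\sum_\ell\log\frac{p(U_\ell|C_\ell)}{p(U_\ell|A_\ell)}
\]
is a sum of at most $2n$ independent, uniformly bounded terms, whose means are the gains of the letters. By the weak law of large numbers, this sum divided by $n$ converges in probability to
\[
\begin{array}{ll}
g_2-\lambda c&\text{for }T_2(\Ic_i),\\
g_1-(1-\lambda)c&\text{for }T_1(\Jc_i),\ 1\le i\le B-2,\\
g_3+g_4&\text{for }G_i,\ i\ge2,\\
g_3\ (\ge g_3+g_4)&\text{for }G_1.
\end{array}
\]
By \eqref{eq:r}, each limit exceeds the corresponding $r_{kl}=\lim\frac1n\log L$. So $L\mu(\Ub)/\nu(\Ub)\to0$ in probability, and the bound \eqref{eq:err} tends to zero.

This bound does not depend on the messages, so the average probability of error vanishes. Finally, fix values of the tables and of the encoders' uniform variables for which this probability is at most its mean. The resulting code is deterministic.\hfill\IEEEQED

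\begin{remark}
Equality in \eqref{eq:cf} needs no separate treatment, because \eqref{eq:cf} is used only after being added to the strict inequality \eqref{eq:23}. In fact, the proof shows that every nonnegative tuple satisfying \eqref{eq:g} is achievable. We do not claim that this enlarges the union of the regions over all p.m.f.s.
\end{remark}

\begin{remark}
Time sharing between the two encoding orders would call for the rate pairs $(g_1,g_2-c)$ and $(g_1-c,g_2)$, which may have a negative coordinate. If $g_2<c$, one cannot simply leave $T_2$ undecoded, since the relay needs it to form $\hat Y_2$. The shift averages the gains inside each word, and so no case distinction arises.
\end{remark}

\section{SD-RCPM with Causal CSI}\label{sec:c}
The second theorem of \cite{AMA}, which is based on Shannon's strategies \cite{Shannon}, follows from the same code.

\begin{theorem}[{\cite[Theorem 2]{AMA}}]
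Consider the SD-RCPM of Section~\ref{sec:def} with causal CSI. Take a p.m.f.\ \eqref{eq:pmf} in which $(T_1,T_2)$ is independent of $S_1$, $(K_2,Q_2)$ is independent of $S_2$, and
\[
I(\hat Y_2;Y_2,S_2,T_2|K_2,Q_2,Y_3)\le I(Q_2;Y_3|K_2).
\]
A nonnegative tuple $(R_{12},R_{23},R_{13})$ is achievable if
\begin{align*}
R_{13}&<I(T_1;\hat Y_2,Y_3|K_2,Q_2),\\
R_{12}&<I(T_2;Y_2,S_2|K_2,Q_2),\\
R_{13}+R_{12}&<I(T_1;\hat Y_2,Y_3|K_2,Q_2)\\
&\quad+I(T_2;Y_2,S_2|K_2,Q_2)-I(T_1;T_2),\\
R_{23}&<I(K_2;Y_3).
\end{align*}
\end{theorem}

\begin{IEEEproof}
For such a p.m.f., these conditions are \eqref{eq:13}--\eqref{eq:cf}, so it remains to check that the code above is causal. The factors of $\mu$ for $T_1$, $T_2$ and $V$ can be taken not to depend on the states. The source words then involve no state, and $G_i$ involves only states from blocks before $i$. Given the words, the inputs at time $j$ require only $S_{1,j}$ and $S_{2,j}$, respectively.
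\end{IEEEproof}

\section{Binary Example}\label{sec:ex}
We show that Theorem~\ref{th:nc} requires the relay's decoder to know $W_{23}$. Consider the channel without state in which $X_1=(X_1',X_1'')$ is a pair of bits, $X_2$ is a bit, and
\[
Y_2=X_1''\oplus X_2,\qquad Y_3=(X_1',X_2).
\]
Let $T_1=X_1'$, $T_2=X_1''$ and $K_2=X_2$ be independent and uniform, and let $Q_2$ and $\hat Y_2$ be constant. Then \eqref{eq:13}--\eqref{eq:cf} hold for every rate tuple in $[0,1)^3$.

Suppose that a reliable code estimated $W_{12}$ from $Y_2^N$ alone. From $(Y_2^N,W_{13})$, one could then recover in turn $W_{12}$, $X_1^N$, $X_2^N$, $Y_3^N$ and $W_{23}$, with vanishing probability of error. Fano's inequality would give
\[
N(R_{12}+R_{23})\le H(Y_2^N)+o(N)\le N+o(N),
\]
which excludes, for instance, $R_{12}=R_{23}=3/4$.

\section{Conclusion}
We proved the non-causal and causal CF regions of \cite{AMA} for finite alphabets from one point-to-point estimate. Joining each description to the relay's next word replaced superposition, binning and list decoding, and shifting the source words replaced mutual covering. Since the ideal system is exactly i.i.d., the weak law of large numbers took the place of all typicality arguments.

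\begin{thebibliography}{99}
\bibitem{CE} T. M. Cover and A. El Gamal, ``Capacity theorems for the relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, no. 5, 1979.
\bibitem{TN} R. Tannious and A. Nosratinia, ``Relay channel with private messages,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, no. 10, 2007.
\bibitem{AMA} B. Akhbari, M. Mirmohseni, and M. R. Aref, ``State-dependent relay channel with private messages with partial causal and non-causal channel state information,'' arXiv:1006.2565, 2010.
\bibitem{GP} S. I. Gel'fand and M. S. Pinsker, ``Coding for channel with random parameters,'' \emph{Probl. Control Inf. Theory}, vol. 9, no. 1, 1980.
\bibitem{Marton} K. Marton, ``A coding theorem for the discrete memoryless broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, no. 3, 1979.
\bibitem{LC} S.-H. Lee and S.-Y. Chung, ``A unified approach for network information theory,'' arXiv:1401.6023, 2014.
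\bibitem{LA} C. T. Li and V. Anantharam, ``A unified framework for one-shot achievability via the Poisson matching lemma,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, no. 5, 2021; arXiv:1812.03616.
\bibitem{LL} Y. Liu and C. T. Li, ``One-shot coding over general noisy networks,'' arXiv:2402.06021, 2024.
\bibitem{RK} C. Runge and G. Kramer, ``Time-shifted alternating Gelfand-Pinsker coding for broadcast channels,'' arXiv:2407.17576, 2024.
\bibitem{GW} S. Ganguly and L. Wang, ``Sliding-window Gelfand-Pinsker coding: General $K$-user broadcast channels,'' in \emph{Proc. 2020 IEEE Inf. Theory Workshop}.
\bibitem{WN} L. Wang and M. Naghshvar, ``On the capacity of the noncausal relay channel,'' arXiv:1103.4177, 2011.
\bibitem{MLK} P. Minero, S. H. Lim, and Y.-H. Kim, ``A unified approach to hybrid coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, no. 4, 2015.
\bibitem{ZV} P. Zhong and M. Vu, ``Compress-forward without Wyner-Ziv binning for the one-way and two-way relay channels,'' arXiv:1110.0748, 2011.
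\bibitem{Shannon} C. E. Shannon, ``Channels with side information at the transmitter,'' \emph{IBM J. Res. Develop.}, vol. 2, no. 4, 1958.
\end{thebibliography}

\end{document}
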